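# The First-Order Power of GNNs with Global Readout and Bounded Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which first-order node queries are computed by graph neural networks (GNNs) with sum aggregation, sum readout, rational weights and truncated ReLU activation. On directed graphs, we prove that such a network is first-order definable exactly when it ignores the sizes of large classes of twin nodes, on graphs with a bounded number of distinct neighbourhoods. The criterion holds for every GNN whose features take finitely many values. For truncated ReLU, deciding it is coNEXPTIME-complete, and an equivalent formula can be computed. Hence a decidable fragment of first-order logic captures exactly the first-order queries of these networks. We also show that this fragment lies in no finite-variable counting logic $\mathsf C^k$, even on undirected graphs. The case $k=2$ settles the question of Barceló et al. (2020) for the activation used in their own construction, to which the known counterexamples do not apply. Finally, with linear layers the criterion fails and definability becomes undecidable.

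**Keywords:** global readout, first-order definability, effective syntax, counting logic

## 1 Introduction

**Context.** A standard way to measure a GNN architecture is to ask which queries of first-order logic (FO) it computes, with one network serving graphs of all sizes. Barceló et al. [2] proved that for local message passing these are the queries of graded modal logic. They also showed that with a *global readout*, networks with truncated ReLU compute all of $\mathsf C^2$, the two-variable logic with counting. They asked whether GNNs with readout compute any other FO queries.

Hauke and Wałęga [13] showed that they do, using purpose-built aggregation and readout functions. Funk and Kojelis [12] obtained the same with sums and ReLU. Both constructions recognise linear orders, and both pass unboundedly large numbers between nodes. Exact characterisations are known when aggregation counts only up to a constant [9, 12], and when degrees are bounded [12]. Finding a logic for the FO queries of GNNs with unrestricted sums is left open in [12]. See [14] for a survey.

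**Problems studied.** We consider the networks with which the question arose: sum aggregation, sum readout and truncated ReLU, here with rational weights. Their features take finitely many values, but their sums are unbounded. They correspond to a modal logic with Presburger quantifiers [3], so they can compare cardinalities and are not contained in FO. We ask three questions.

1. Are their FO queries all in $\mathsf C^2$?
2. Is there a logic, meaning a decidable set of FO formulas, that defines exactly their FO queries?
3. Can one tell from the weights whether a network is equivalent to an FO formula, and find that formula?

By Trakhtenbrot's theorem, equivalence of a given formula and a given network is not even semi-decidable. So the last two questions cannot be answered by searching through formulas.

**Our results.**

- <u>Networks of finite range.</u> Suppose that a node's sequence of features has at most $T$ possible values. We show that FO-definability is determined by the graphs with at most $T^2$ distinct successor sets, and that it coincides with definability in monadic second-order logic (MSO). This holds for arbitrary aggregation and readout functions (Theorem 4.2).

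- <u>Truncated ReLU.</u> Questions 2 and 3 have positive answers. FO-definability is coNEXPTIME-complete and the translation is effective (Theorem 5.1 and Corollary 5.2). A network that is not FO-definable is not even in non-uniform $\mathsf{AC}^0$.

- <u>The number of variables.</u> Question 1 has a negative answer, and so does its analogue for every $\mathsf C^k$ (Theorem 6.2).

- <u>Linear layers.</u> If layers without activation are allowed, our criterion fails and FO-definability is undecidable (Proposition 7.1).

**Types of graphs.** Our positive results concern directed graphs with aggregation over successors, the basic setting of [12, 14]. We do not prove them for undirected graphs, the setting of [2]. The answer to Question 1 holds in both settings.

**Our techniques.** A node may copy the successors of any node with the same features, much as in filtration arguments for modal logic. This collapses a graph to one with few successor sets. A formula cannot perform the collapse, because the features themselves need not be FO-definable. We therefore let two competing players *claim* the features of a bounded sample of nodes, and collapse according to both claims at once. One honest player is enough to force the correct answer. The format is that of a refereed game [11], and the reasoning is related to the simulation of two-sided certificates by decision trees [5]. For the lower bounds, we construct graphs in which cardinality comparisons always reveal the structure, whatever the cardinalities are.

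**Organization of the paper.** Sections 2 and 3 give the definitions. Section 4 proves the criterion and Section 5 makes it effective. Section 6 contains the lower bounds, Section 7 treats linear layers, and Section 8 concludes. The remaining proofs are in the appendix.

## 2 Preliminaries

*Graphs.* Write $[m]=\{1,\dots,m\}$. A *graph* $G$ has a finite non-empty node set $V$, an edge relation $E\subseteq V\times V$, and input features in $\{0,1\}^d$ at each node. Loops are allowed. The graph is *undirected* if $E$ is symmetric and irreflexive. We write $N_G(u)$, or $N(u)$, for the set of successors of $u$. Two nodes are *twins* if they have the same input features, the same successors and the same predecessors.

*Queries and logics.* A *query* $Q$ assigns a value $Q(G,v)\in\{0,1\}$ to each graph $G$ and node $v$. Formulas of FO and MSO use equality, $E$, and one unary predicate per input feature. The logic $\mathsf C^k$ has $k$ variables and the quantifiers $\exists^{\ge c}$, for $c\in\mathbb N$. Definability always refers to finite graphs. A query is in $\mathsf{AC}^0$ if it is computed from the adjacency matrix, the features and $v$ by a non-uniform family of polynomial-size, constant-depth Boolean circuits.

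## 3 GNNs with Readout

### 3.1 The model

Let $\gamma_0$ be the input features. A *GNN* with $L$ layers computes
$$\gamma_{\ell}(u)=f_\ell\bigl(\gamma_{\ell-1}(u),\ \{\!\{\gamma_{\ell-1}(z):z\in N(u)\}\!\},\ \{\!\{\gamma_{\ell-1}(z):z\in V\}\!\}\bigr)\qquad(\ell\in[L]),$$
where the $f_\ell$ are arbitrary functions with real vectors as values. Its query holds at $v$ if the first coordinate of $\gamma_L(v)$ is positive.

Let $\mathsf{TrReLU}(x)=\max\{0,\min\{1,x\}\}$. In a *$\mathsf{TrReLU}$-GNN*, every layer has the form
$$\gamma_\ell(u)=\mathsf{TrReLU}\Bigl(W_1\gamma_{\ell-1}(u)+W_2\sum_{z\in N(u)}\gamma_{\ell-1}(z)+W_3\sum_{z\in V}\gamma_{\ell-1}(z)+b\Bigr).\tag{1}$$
The parameters depend on the layer. They are rational and written in binary.

### 3.2 Histories and linear tests

The *history* of a node $u$ is $(\gamma_0(u),\dots,\gamma_L(u))$. A GNN has *finite range* if some finite set $\Lambda$ contains all histories in all graphs. Examples are networks with step activations and real weights, and networks that quantise the output of every layer to finitely many values. The following common-denominator argument is from [3]; see also [1].

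**Lemma 3.1.** *Every $\mathsf{TrReLU}$-GNN has finite range, with $|\Lambda|$ at most exponential in the size of the network.*

*Proof.* Let $D_\ell$ be the product of all denominators in the first $\ell$ layers. By induction, each coordinate of $\gamma_\ell$ lies in $\{0,1/D_\ell,\dots,1\}$. Let $\Lambda$ be the product of these sets over all layers and coordinates. ∎

Call a set of nodes, defined in every graph, *testable* if its indicator is a coordinate of the last layer of a $\mathsf{TrReLU}$-GNN with integer weights.

**Lemma 3.2.** *The set $V$ and the sets given by input features are testable. If $X_1,\dots,X_j$ are testable, then so is the set of nodes $u$ satisfying a given integer linear inequality in the numbers $\mathbf 1[u\in X_i]$, $|N(u)\cap X_i|$ and $|X_i|$.*

*Proof.* On integers, $\mathsf{TrReLU}$ is the indicator of being positive, so one layer evaluates the inequality. It also fixes $0$ and $1$, so indicators can be carried through further layers, and networks can be run in parallel. ∎

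In particular, we can form Boolean combinations of testable sets. We can also check conditions such as "$X$ is non-empty" and "every node of $X$ has all of $Y$ as successors".

## 4 Networks of Finite Range

### 4.1 A criterion for first-order definability

**Definition 4.1 (Stability).** Let $m,q\ge1$. A query $Q$ is *$(m,q)$-stable* if $Q(G,v)=Q(G-u,v)$ whenever $G$ has at most $m$ distinct successor sets, $u\ne v$, and $u$ has at least $q$ twins outside $\{u,v\}$.

For example, "there are as many red nodes as blue nodes" is not $(1,q)$-stable for any $q$. Our main theorem says that failures of this kind are the only obstacle to FO-definability.

**Theorem 4.2.** *Let $Q$ be the query of a GNN whose histories lie in a set $\Lambda$ of size $T$, and let $m=T^2$. The following are equivalent.*

1. *$Q$ is definable in FO.*
2. *$Q$ is definable in MSO.*
3. *$Q$ is $(m,q)$-stable for some $q$.*

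*If (3) holds and $Q$ is computable, then a defining FO formula can be computed from $T$, $q$ and an algorithm for $Q$.*

### 4.2 Proof of Theorem 4.2

Clearly (1) implies (2).

The implication from (2) to (3) is standard and holds for every $m$. Let $X$ consist of $u$ and its twins other than $v$. Then $G$ has a quantifier-free definition in the disjoint union of the bare set $X$ and the graph $G-X$, where the nodes of $G-X$ are marked according to their edges to and from $X$. The same definition gives $G-u$ from $X\setminus\{u\}$. For each quantifier rank, all sufficiently large bare sets are MSO-equivalent, and disjoint unions preserve MSO-equivalence [15, Chapter 7]. This gives (3).

It remains to derive (1) from (3).

*Copying successors.* For a map $\rho:V\to V$, let $G^\rho$ have the nodes and input features of $G$, with $N_{G^\rho}(u)=N_G(\rho(u))$.

**Lemma 4.3.** *If $u$ and $\rho(u)$ have the same history in $G$ for every $u$, then each node has the same history in $G^\rho$ as in $G$.*

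*Proof.* Suppose that $\gamma_{\ell-1}$ is the same in both graphs. Then the three arguments of $f_\ell$ at $u$ in $G^\rho$ are those at $\rho(u)$ in $G$. So $u$ receives the value that $\rho(u)$ has in $G$, which is also the value that $u$ has in $G$. ∎

*A game.* Fix $q$ as in (3), and let $h=T\cdot2^m\cdot mq$. Two players, Pro and Con, play on $(G,v)$. They build a set $W$ of *exposed* nodes. When a node is first exposed, each player gives it a label from $\Lambda$. The resulting pair $\kappa(u)\in\Lambda^2$ never changes. For each pair $i$ that has appeared, its *representative* $c_i$ is the first node that received it.

Initially $W=\{v\}$, and both players label $v$. Each round has three steps.

1. Pro chooses a sequence of $h$ nodes, and then Con does. Repetitions and already exposed nodes are allowed.
2. The new nodes are added to $W$ in the order chosen. Pro labels them, and then Con does.
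3. If no new pair of labels appeared in this round, the game ends.

There are $m$ pairs and one is present at the start, so the game lasts at most $m$ rounds.

At the end, form the graph $G_W$ on $W$, with the input features of $G$ and
$$N_{G_W}(u)=N_G(c_{\kappa(u)})\cap W.$$
The *outcome* is $Q(G_W,v)$. Pro wins if it is $1$.

*The honest strategy.* At the start of a round, call two nodes of $V\setminus\{v\}$ *alike* if they have the same history in $G$ and are successors of the same current representatives. This equivalence relation has at most $T\cdot2^m$ classes. An *honest* player chooses $mq$ nodes from each class, or the whole class if it is smaller, and pads the sequence with $v$. An honest player also labels every node with its true history in $G$.

**Lemma 4.4.** *If at least one player is honest, the outcome is $Q(G,v)$.*

*Proof.* The representatives do not change during the last round. Consider the classes of alike nodes in that round, and define $\rho:V\to V$ as follows.

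- For $u\in W$, set $\rho(u)=c_{\kappa(u)}$.
- For $u\notin W$, the class of $u$ is not entirely exposed, so it contains at least $mq$ exposed nodes. At least $q$ of them carry the same pair $i$. Set $\rho(u)=c_i$, and call these nodes the *companions* of $u$.

Exposed nodes with the same pair have the same history, because one component of the pair is honest. Alike nodes also have the same history. Hence $\rho$ preserves histories, and Lemma 4.3 gives $Q(G^\rho,v)=Q(G,v)$.

Every successor set of $G^\rho$ has the form $N_G(c_i)$, so there are at most $m$ of them. A node $u\notin W$ and its companions have the same input features and the same image under $\rho$. They also lie in the same sets $N_G(c_i)$. So they are twins in $G^\rho$, and the companions lie in $W\setminus\{v\}$.

Now delete the nodes outside $W$ from $G^\rho$, one at a time. Deletions preserve twins and do not increase the number of successor sets. By stability, no deletion changes the answer at $v$. The resulting graph is $G_W$. ∎

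*From the game to a formula.* If $Q(G,v)=1$, Pro wins by playing honestly. If $Q(G,v)=0$, Con does. Thus $Q(G,v)=1$ exactly when Pro has a winning strategy.

Pad the game to $m$ rounds, ignoring moves made after it ends. Let labels be announced for all positions of the chosen sequences, ignoring those for nodes that occurred earlier. The outcome then depends only on the announced labels and on the equalities, edges and input features among $v$ and the chosen nodes. For fixed announcements, "Pro wins" is therefore a quantifier-free formula. It can be computed by evaluating $Q$ on finitely many graphs.

Express Pro's choices of nodes by $\exists$ and Con's by $\forall$. Express Pro's choices of labels by finite disjunctions and Con's by finite conjunctions. The result is an FO formula of quantifier rank $2mh$ that defines $Q$. This proves Theorem 4.2. ∎

## 5 A Logic for Truncated ReLU

For $\mathsf{TrReLU}$-GNNs, stability is a question of integer linear programming.

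**Theorem 5.1.** *For queries given by $\mathsf{TrReLU}$-GNNs, the following hold.*

1. *FO-definability is decidable, and a defining formula can be computed when one exists.*
2. *FO-definability is coNEXPTIME-complete.*
3. *Such a query is FO-definable if and only if it is in $\mathsf{AC}^0$.*

**Corollary 5.2.** *There is a decidable set of FO formulas that defines exactly the FO queries computed by $\mathsf{TrReLU}$-GNNs. Each of its formulas can be effectively translated into such a network.*

*Proof.* We use Craig's padding argument [8]. Number the networks effectively. If network $j$ is FO-definable, take the formula computed by Theorem 5.1 and append $j$ conjuncts $x=x$. To test whether a formula of length $\ell$ is in the resulting set, and to recover its network, inspect the networks numbered at most $\ell$. ∎

We prove item (1) here, and items (2) and (3) in Appendix A. Fix a network with query $Q$. Take $\Lambda$ from Lemma 3.1, and let $m=|\Lambda|^2$.

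*Graphs with few successor sets.* A *sort* is a triple $(p,i,I)$ with $p\in\{0,1\}^d$, $i\in[m]$ and $I\subseteq[m]$. Let $S$ be the set of sorts. For $s\in S$ and $\mathbf n\in\mathbb N^S$, the graph $B(s,\mathbf n)$ has a distinguished node of sort $s$ and $n_t$ further nodes of each sort $t$. A node of sort $(p,i,I)$ has input features $p$. It has an edge to a node of sort $(p',i',I')$ exactly when $i\in I'$.

Let $g_s(\mathbf n)$ be the value of $Q$ at the distinguished node, and let $\mathbf e_t$ be the unit vector of sort $t$.

**Lemma 5.3.** *$Q$ is $(m,q)$-stable if and only if $g_s(\mathbf n)=g_s(\mathbf n+\mathbf e_t)$ for all $s,t,\mathbf n$ with $n_t\ge q$.*

*Proof.* The graphs $B(s,\mathbf n)$ have at most $m$ successor sets, and nodes of equal sort are twins. This proves the forward direction.

Conversely, let $N_1,\dots,N_j$, with $j\le m$, be the distinct successor sets of $G$. Give $u$ the sort $(\gamma_0(u),i,\{i':u\in N_{i'}\})$, where $N(u)=N_i$. This presents $(G,v)$ in the form $B(s,\mathbf n)$, and twins receive equal sorts. Deleting a node other than $v$ decreases its coordinate by one. ∎

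*Linear systems.* A *table* is a map $\eta:\{0,1\}^d\times[m]\to\Lambda$ such that $\eta(p,i)$ has input features $p$. It proposes the history $\eta(p,i)$ for all nodes whose sort begins with $(p,i)$.

Substitute the proposed values into (1), on the graph $B(s,\mathbf n)$. For each $(p,i)$, layer and coordinate, the argument of $\mathsf{TrReLU}$ becomes an affine function of $\mathbf n$. This function is defined even if no node has a sort beginning with $(p,i)$. Require it to be at most $0$ if the proposed value is $0$, at least $1$ if that value is $1$, and equal to that value otherwise. Call this system of constraints $\Phi_{s,\eta}(\mathbf n)$.

By induction on the layers, each $\mathbf n\in\mathbb N^S$ satisfies $\Phi_{s,\eta}$ for exactly one table $\eta$, and this table gives the true histories. In particular, $\eta$ determines $g_s(\mathbf n)$.

A *critical system* for $(s,t)$ is a system
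$$\mathbf n\ge0,\qquad \Phi_{s,\eta}(\mathbf n),\qquad \Phi_{s,\eta'}(\mathbf n+\mathbf e_t),$$
where $\eta$ and $\eta'$ give different answers at the distinguished node. There are finitely many critical systems. Their integer solutions are exactly the vectors with $g_s(\mathbf n)\ne g_s(\mathbf n+\mathbf e_t)$.

*Proof of Theorem 5.1(1).* For each $(s,t)$ and each of its critical systems that has an integer solution, maximise $n_t$ over the rational solutions.

If all these maxima are finite, take $q\ge1$ larger than all of them. Then $Q$ is $(m,q)$-stable by Lemma 5.3, and Theorem 4.2 computes a formula.

Otherwise, some critical system has an integer solution $\mathbf a$ and a rational recession direction $\mathbf r\ge0$ with $r_t>0$. Scale $\mathbf r$ to be integral. Then
$$g_s(\mathbf a+j\mathbf r)\ne g_s(\mathbf a+j\mathbf r+\mathbf e_t)\qquad\text{for all }j\in\mathbb N.\tag{2}$$
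So $Q$ is not $(m,q)$-stable for any $q$, and it is not FO-definable. ∎

## 6 Beyond Finitely Many Variables

One might expect the fragment in Corollary 5.2 to lie inside $\mathsf C^2$. However, a network can use cardinality comparisons to compute a query that does not depend on their outcomes.

**Example 6.1.** Consider undirected graphs without features. Let $Q$ say that the nodes can be partitioned into non-empty sets $A,B,K$ with $|A|\ge2$, such that $B$ and $K$ are cliques, all edges between $A$ and $B$ are present, and there are no other edges. This query is in FO. Indeed, from $a\in A$ and $z\in K$ one defines $B=N(a)$ and $K=N(z)\cup\{z\}$, and then checks the edges.

In such a graph with $n$ nodes, the degrees in the three sets satisfy
$$\deg_K+\deg_B=n-2,\qquad \deg_K+\deg_A=n-1-|A|<n-2.$$
So the testable set $H=\{u:2|N(u)|\ge n-2\}$ contains at least one of the three sets and misses at least one. Hence $H$ or its complement *equals* one of them.

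Each set determines the others:

- Given $A$, the set $B$ consists of the nodes with a neighbour in $A$.
- Given $B$, the set $A$ consists of the other nodes with a neighbour in $B$.
- Given $K$, the set $B$ consists of the nodes outside $K$ with $n-|K|-1$ neighbours.

This yields six testable candidates for $(A,B,K)$. A candidate is verified by checking that it is a partition with the required sizes, and that each node has the right number of neighbours in each part. By Lemma 3.2, a $\mathsf{TrReLU}$-GNN computes $Q$.

Now consider the graphs in which every node has at least $c$ neighbours and at least $c$ other non-neighbours. By induction, a $\mathsf C^2$ formula with thresholds at most $c$ has a truth value on these graphs that depends only on the atomic type of its arguments. They include a model of $Q$ with three large parts, and also the union of two large cliques, which violates $Q$. So $Q$ is not in $\mathsf C^2$. ∎

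**Theorem 6.2.** *For every $k$, some $\mathsf{TrReLU}$-GNN with integer weights and five input features computes an FO query that is not definable in $\mathsf C^k$, even over undirected graphs.*

### 6.1 Proof of Theorem 6.2

*Blow-ups.* A *blow-up* of a graph $F$ replaces each node by a non-empty class of twins, keeping the input features and the adjacency between classes. Being a blow-up of $F$ is an FO property: there is an induced copy of $F$, and every node is a twin of one of its nodes. We regard this property as a query that ignores $v$.

Call the input feature vectors *colours*, and consider partitions of the nodes of $F$ that refine the colours. Such a partition is *balanced* if each block $X$ carries a probability distribution $w_X$ for which
$$u\mapsto w_X(N_F(u)\cap X)$$
is constant on every block. We call $F$ *resolvable* if only the partition into singletons is balanced.

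**Lemma 6.3.** *If $F$ is resolvable, then a $\mathsf{TrReLU}$-GNN with integer weights recognises the blow-ups of $F$.*

*Proof.* Fix a partition that refines the colours and has a non-singleton block. For distributions $(w_X)$, take the largest difference
$$|w_X(N_F(u)\cap X)-w_X(N_F(u')\cap X)|$$
over all blocks $X$ and all $u,u'$ in a common block. This is a positive continuous function on a compact set. There are finitely many partitions, so some integer $D$ makes all these functions at least $1/D$.

We define finite families $\mathcal X_0,\mathcal X_1,\dots$ of testable sets. In any input graph, the non-empty members of each family partition the nodes. Let $\mathcal X_0$ consist of the colour classes. Obtain $\mathcal X_{j+1}$ by splitting each member of $\mathcal X_j$ according to the outcomes of all tests
$$D\,|N(u)\cap X|\ge i\,|X|\qquad(X\in\mathcal X_j,\ i\in[D]).$$

On a blow-up of $F$, these tests never separate twins, so $\mathcal X_j$ induces a partition of $F$. Let $w_X$ be proportional to the sizes of the classes in $X$. At a copy of the node $u$ of $F$, the fraction of $X$ that consists of successors is $w_X(N_F(u)\cap X)$. The tests distinguish any two fractions that differ by at least $1/D$. So the partition is strictly refined until it consists of singletons. This happens by stage $J$, the number of nodes of $F$.

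The network accepts if some choice of distinct members $X_u\in\mathcal X_J$, one for each node $u$ of $F$, passes the following checks.

- The sets $X_u$ are non-empty, cover $V$, and have the correct colours.
- Every node of $X_u$ has all of $X_{u'}$ as successors if $(u,u')$ is an edge of $F$, and none of $X_{u'}$ otherwise.

Lemma 3.2 implements these finitely many checks. Every blow-up of $F$ passes them, and every graph that passes them is a blow-up of $F$. ∎

*Random templates.* Let $n$ be a multiple of $16$. Let $F_n$ be a random undirected bipartite graph with $n$ nodes per side, each possible edge being present independently with probability $1/2$. Divide each side into $16$ colour classes of equal size. The $32$ colours are encoded by five features. The following is proved in Appendix B.

**Lemma 6.4.** *The probability that $F_n$ is resolvable tends to $1$.*

Assume $k\ge3$. We also need the usual *extension property*. It says that for every set $Z$ of fewer than $k$ nodes and every colour, each pattern of adjacency to the nodes of $Z$ on the opposite side is realised by a node of that colour outside $Z$. It fails with probability at most $O(n^k)(1-2^{-k})^{n/16-k}$, which tends to $0$. It implies that no two distinct nodes are twins.

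*Indistinguishability.* Choose a resolvable $F$ with the extension property, and a larger $F'$ with the extension property. Given a $\mathsf C^k$ formula with thresholds at most $c$, let $G$ and $G'$ be the blow-ups of $F$ and $F'$ with all classes of size $c+k$. The graph $G'$ has too many twin classes to be a blow-up of $F$.

The *type* of a tuple records its colours, edges and equalities, and which entries are twins. Consider extending a tuple of length less than $k$ by one node. The new node is an existing entry, a new twin of an entry, or a node in a new class. In the last case every colour, and every adjacency pattern to the represented classes on the opposite side, is available. So the possible extension types depend only on the type of the tuple, and they are the same in $G$ and $G'$. Those of the first kind have exactly one witness, and all others have at least $c$.

By induction on subformulas, tuples of the same type in $G$ and $G'$ satisfy the same subformulas. The given formula therefore does not define the blow-ups of $F$. Together with Lemma 6.3, this proves Theorem 6.2. ∎

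### 6.2 Comparison with earlier separations and characterisations

The linear orders used in [12, 13] cannot be recognised by any network of finite range. In a long strict linear order, two nodes have the same history. Lemma 4.3 lets one copy the successors of the other, which destroys the order and preserves the output. A different query was therefore necessary.

In the characterisations of [9, 12], either the aggregation function or the degree bound limits local counting, and the resulting logic lies in $\mathsf C^2$. Theorem 6.2 shows that bounding the *features* does not have this effect. Without readout, the collapse of MSO to FO for GNN queries was known [14, Corollary 6]. With readout, satisfiability for the corresponding Presburger modal logic was recently shown to be decidable [4]. Theorem 5.1 concerns definability, which requires comparing a network with all FO formulas at once.

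## 7 Adding Linear Layers

A *linear layer* is a layer of the form (1) without the activation. Such layers compute walk counts, and they strictly increase the power of networks with eventually constant activations [1]. They also invalidate our criterion and our decision procedure.

**Proposition 7.1.** *Consider $\mathsf{TrReLU}$-GNNs with additional linear layers.*

1. *One of them computes a query that is $(m,2)$-stable for every $m$, but is not definable in MSO.*
2. *FO-definability of their queries is undecidable.*

*Proof.* Let $w_i$ be the total number of walks of length $i$. If a feature has the same value $z$ at every node, then $i$ successor sums followed by a readout give $z\,w_i$ at every node. So linear layers compute every integer polynomial in the $w_i$. Two further $\mathsf{TrReLU}$ layers test whether several integer features all vanish.

(1) By a lemma of Funk and Kojelis [12], a graph is a strict linear order exactly when $w_1=\binom{w_0}{2}$ and $w_2=\binom{w_0}{3}$. Hence a network recognises the strict linear orders with equally many red and blue nodes. This query is $(m,2)$-stable, because it rejects every graph with two distinct twins. It describes a non-regular set of words, so it is not in MSO [7].

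(2) Put $x_i=w_i-2w_{i+1}+w_{i+2}$. In a disjoint union of directed paths, $x_i$ is the number of components with exactly $i$ edges. Given an integer polynomial $P$ in $j$ variables, consider the query
$$P(x_1-x_2,\dots,x_{2j-1}-x_{2j})=0\quad\text{and}\quad x_{2j+1}=x_{2j+2}.$$
If $P$ has no integer root, the query is always false and so is in FO.

Otherwise, encode a root by paths with at most $2j$ edges. Add $a$ paths with $2j+1$ edges and $b$ paths with $2j+2$ edges. The query holds exactly when $a=b$, whereas each FO formula is insensitive to $a$ and $b$ once both are large. So the query is in FO if and only if $P$ has no integer root, which is undecidable [16]. ∎

Since $x=\mathsf{ReLU}(x)-\mathsf{ReLU}(-x)$ and $\mathsf{TrReLU}(x)=\mathsf{ReLU}(x)-\mathsf{ReLU}(x-1)$, both statements also hold for ReLU networks.

## 8 Conclusion and Open Problems

Table 1 collects the results. With bounded activations, the first-order power of GNNs with readout exceeds every finite-variable logic, yet on directed graphs it has an exact and effective description.

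| Networks with readout | Stability characterises FO | Deciding FO-definability | FO queries inside some $\mathsf C^k$ |
|---|---|---|---|
| Any GNN of finite range | yes (Thm. 4.2) | not applicable | no (Thm. 6.2) |
| Rational $\mathsf{TrReLU}$ | yes (Thm. 4.2) | coNEXPTIME-complete (Thm. 5.1) | no (Thm. 6.2) |
| With linear layers, or ReLU | no (Prop. 7.1) | undecidable (Prop. 7.1) | no (Thm. 6.2) |

*Table 1. Results on directed graphs. The last column also holds on undirected graphs.*

Three questions remain open. Does Corollary 5.2 hold on undirected graphs, where copying successors breaks the symmetry of the edge relation? Does it hold for truncated ReLU with irrational weights, where the range can be infinite? And can the fragment be described by a simple grammar, in place of a decision procedure?

## References

[1] P. Barceló, F. Geerts, M. Lanzinger, K. Pakhomenko, J. Van den Bussche. A logical view of GNN-style computation and the role of activation functions. arXiv:2512.19332, 2025.

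[2] P. Barceló, E. Kostylev, M. Monet, J. Pérez, J. Reutter, J. P. Silva. The logical expressiveness of graph neural networks. ICLR 2020.

[3] M. Benedikt, C.-H. Lu, B. Motik, T. Tan. Decidability of graph neural networks via logical characterizations. ICALP 2024.

[4] M. Benedikt, C.-H. Lu, A. Perry, T. Tan. Deciding two-variable logic with global and local Presburger quantification. arXiv:2610.39108, 2026.

[5] M. Blum, R. Impagliazzo. Generic oracles and oracle classes. FOCS 1987.

[6] R. Boppana. The average sensitivity of bounded-depth circuits. *Inf. Process. Lett.* 63, 1997.

[7] J. R. Büchi. Weak second-order arithmetic and finite automata. *Z. Math. Logik Grundlagen Math.* 6, 1960.

[8] W. Craig. On axiomatizability within a system. *J. Symb. Logic* 18, 1953.

[9] B. Cuenca Grau, E. Feng, P. Wałęga. The correspondence between bounded graph neural networks and fragments of first-order logic. AAAI 2026.

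[10] F. Eisenbrand, G. Shmonin. Carathéodory bounds for integer cones. *Oper. Res. Lett.* 34, 2006.

[11] U. Feige, J. Kilian. Making games short. STOC 1997.

[12] M. Funk, D. Kojelis. Towards understanding the expressive power of GNNs with global readout. arXiv:2604.22870, 2026.

[13] S. Hauke, P. Wałęga. Aggregate-combine-readout GNNs are more expressive than logic $C^2$. arXiv:2508.06091, 2025.

[14] A. Kuusisto, C. Lutz. Where modal logic meets machine learning: graph neural networks. arXiv:2612.02011, 2026.

[15] L. Libkin. *Elements of Finite Model Theory.* Springer, 2004.

[16] Y. Matiyasevich. *Hilbert's Tenth Problem.* MIT Press, 1993.

[17] A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A* 47, 1988.

[18] C. Papadimitriou. On the complexity of integer programming. *J. ACM* 28, 1981.

[19] M. Zawidzki, R. Schmidt, D. Tishkovsky. Satisfiability problem for modal logic with global counting operators coded in binary is NExpTime-complete. *Inf. Process. Lett.* 113, 2013.

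## A Deferred Proofs for Section 5

*Proof of Theorem 5.1(2).* By the proof of item (1), $Q$ is not FO-definable exactly when some critical system has both of the following:

- a solution $\mathbf a\in\mathbb N^S$;
- a solution $\mathbf r\in\mathbb N^S$ of its homogeneous version, with $r_t\ge1$.

Sorts and tables have descriptions of exponential length, so we can guess $s,t,\eta,\eta'$. The two systems have doubly exponentially many variables, but only exponentially many constraints. After clearing denominators, their coefficients have polynomially many bits. Add slack variables to turn the inequalities into equations.

A system of $j$ equations with integer coefficients bounded by $M$, if solvable over $\mathbb N$, has a solution with at most $2j\log_2(4jM)$ non-zero entries [10]. Restricted to those variables, it has a solution of bit length polynomial in the size of the restricted system [18]. So $\mathbf a$ and $\mathbf r$ can be guessed and checked in exponential time. This proves membership in coNEXPTIME.

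For hardness, we use modal logic with global counting operators whose thresholds are written in binary. This logic has the finite model property, and its satisfiability problem is NEXPTIME-complete [19]. Given a formula $\chi$, add two fresh features, red and blue, and call a node *plain* if it has neither. Let $Q(G,v)=1$ if $v$ is plain, $\chi$ holds at $v$ in the subgraph of plain nodes, and there are equally many red and blue nodes. Lemma 3.2 gives a network of polynomial size for $Q$, with a constant number of tests per subformula.

If $\chi$ is unsatisfiable, then $Q$ is always false. Otherwise, add $q+1$ isolated red nodes and $q+1$ isolated blue nodes to a fixed finite model of $\chi$. Deleting one red node changes the answer. So there is an $m$ such that $Q$ is not $(m,q)$-stable for any $q$. By the first part of Section 4.2, $Q$ is not in FO. ∎

*Proof of Theorem 5.1(3).* FO queries are in $\mathsf{AC}^0$. Conversely, suppose that $Q$ is not in FO, and take $s,t,\mathbf a,\mathbf r$ as in (2).

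Let $R=\{l\in S:r_l>0\}$, and let $Y$ be the set of integer vectors that are non-negative outside $R$. The function $g_s$ is a Boolean combination of linear inequalities. Along $\mathbf y+j\mathbf r$, each inequality either does not depend on $j$, or eventually takes a truth value that does not depend on $\mathbf y$. Hence
$$g(\mathbf y)=\lim_{j\to\infty}g_s(\mathbf y+j\mathbf r)$$
exists for $\mathbf y\in Y$, and $g$ is again a Boolean combination of linear inequalities. Moreover, $g(\mathbf y+\mathbf r)=g(\mathbf y)$ and $g(\mathbf a)\ne g(\mathbf a+\mathbf e_t)$.

We claim that $g(\mathbf y+\mathbf e_t)\ne g(\mathbf y+\mathbf e_l)$ for some $\mathbf y\in Y$ and $l\in R$. If not, replace the unit vectors that make up $\mathbf r$ by $\mathbf e_t$, one at a time. This gives $g(\mathbf y)=g(\mathbf y+\|\mathbf r\|_1\mathbf e_t)$ for all $\mathbf y\in Y$. The sequence $g(\mathbf a+j\mathbf e_t)$ is then periodic in $j$. It is also eventually constant, so it is constant. This contradicts $g(\mathbf a)\ne g(\mathbf a+\mathbf e_t)$.

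Take such $\mathbf y$ and $l$. For large $k$, let $\mathbf n=\mathbf y+2k\mathbf r$. Then $n_t,n_l\ge k$ and $g_s(\mathbf n+\mathbf e_t)\ne g_s(\mathbf n+\mathbf e_l)$. Start from $B(s,\mathbf n-k\mathbf e_t-k\mathbf e_l)$ and add $2k+1$ nodes, each of sort $t$ or $l$ according to one input bit. The graph has $O(k)$ nodes, and each edge or feature depends on at most two bits.

The answer of $Q$ is a symmetric Boolean function of these bits, with different values at Hamming weights $k$ and $k+1$. Its average sensitivity is at least
$$(k+1)\binom{2k+1}{k}2^{-(2k+1)}=\Omega(\sqrt k).$$
Polynomial-size circuits of constant depth have polylogarithmic average sensitivity [6]. So $Q$ is not in $\mathsf{AC}^0$. ∎

## B Deferred Proof for Section 6

*Proof of Lemma 6.4.* Fix a partition that refines the colours and has a non-singleton block. Suppose it has $a$ blocks on the left and $b$ on the right. At the cost of a factor $2$ in the union bound, assume $a\le b$. Then $16\le a<n$.

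Let $U\subseteq\mathbb R^n$ be the $a$-dimensional space of vectors that are constant on the left blocks. Consider the biadjacency matrix, with one column for each node on the right. If the partition is balanced, then for each right block $X$ a non-trivial linear combination of its columns lies in $U$. So some column of $X$ lies in the span of $U$ and the other columns of $X$. This span has dimension at most $a+|X|-1$.

A subspace of dimension $j$ contains at most $2^j$ vectors from $\{0,1\}^n$, because some $j$ coordinates determine the rest (cf. [17]). The event for $X$ therefore has probability at most
$$|X|\,2^{a+|X|-1-n}\le2^{2(|X|-1)-(n-a)}.$$
The events for different right blocks involve disjoint sets of columns, so they are independent. Hence the partition is balanced with probability at most
$$2^{2(n-b)-b(n-a)}\le2^{-(b-2)(n-a)}.$$

The number of partitions of an $n$-element set into $j$ blocks is at most $j^n$. It is also at most $\binom nj j^{n-j}\le n^{2(n-j)}$. We now bound the total contribution of each pair $(a,b)$.

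- If $b\le n/4$, there are at most $b^{2n}$ partitions, and $n-a\ge3n/4$. Since $b\ge16$, the contribution is at most $\bigl(b^2\,2^{-3(b-2)/4}\bigr)^n\le4^{-n}$.
- If $b>n/4$, there are at most $n^{4(n-a)}$ partitions. The contribution is at most $\bigl(n^4\,2^{2-n/4}\bigr)^{n-a}$, which is at most $n^4\,2^{2-n/4}$ for large $n$.

There are at most $n^2$ pairs $(a,b)$, so the sum tends to $0$. ∎
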